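\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Fee}{\mathrm{Fee}}
\newcommand{\Seq}{\mathrm{Seq}}
\newcommand{\Auc}{\mathrm{Auc}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Fare Families Are Approximately Optimal\\ for Selling Focal Products with Many Ancillaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flights, hotel rooms and software licences come with ancillaries that are useless without the focal product, and an ancillary may have ancillaries of its own. The two standard sale formats, a single bundle and a sequence of add-on prices, can both lose a factor linear in the number of products. We prove that a \emph{fare family}, that is, one chain of nested packages, earns $1/10.5$ of the revenue of the best mechanism, lotteries included. This holds for every prerequisite structure and all independent nonnegative valuations. A tiered tariff extends the result, with factor $56$, to independent hypergraph valuations, where known guarantees deteriorate with the degree of complementarity. We then study three scenarios. (a) With limited inventories on an arbitrary network, tiered tariffs earn $1/56$ of the best dynamic mechanism. When prerequisites form a forest they also earn a constant fraction of the optimal auction. (b) With production costs, the loss against a mechanism with profit margin $\rho$ is $O(\log(2/\rho))$, and this is tight for one focal product and one ancillary. (c) With unknown demand, an approximately optimal fare family can be learned from purchases in polynomial time.
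\end{abstract}

\section{Introduction}

An airline sells a seat, a bag that requires the seat, and priority handling that requires the bag. A software vendor sells a platform, modules for the platform, and plug-ins that require several modules. Before such a firm can set prices it must choose a sale format.

Wang, Li and Talluri \cite{WLT} study this choice for one focal product and one ancillary. Their firm has no costs and no capacity limits, and it learns whether to bundle the two products or to sell them in sequence. They leave the case of many ancillaries open. That case raises a question which comes before learning: which formats should the firm consider at all? Low regret against the better of two formats is of little use if both are far from optimal, and with $n$ products both can be off by a factor $\Omega(n)$ (Proposition~\ref{prop:formats}).

The known results on simple mechanisms do not answer this question. Prerequisites make products strong complements, and the available guarantees for complements degrade with the degree of complementarity \cite{EFFTW,CDGM}.

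We show that a format already used by airlines is within a universal constant of optimal. A fare family is a menu such as Basic $\subset$ Standard $\subset$ Flex. Equivalently, each product has a fee, and the customer pays the \emph{largest} fee among the products she takes. A \emph{tiered tariff} adds to this fee a usage price that covers production or opportunity costs.

Our results are the following.
\begin{enumerate}
\item With unlimited supply, fare families are a $10.5$-approximation to the optimal mechanism for every prerequisite structure. Tiered tariffs are a $56$-approximation for a class of valuations that contains the hypergraph model of Eden et al.\ \cite{EFFTW}. The previous guarantee there, for item or bundle pricing, is $4d+16$, where the degree $d$ can be exponential in $n$.
\item With limited inventories, posted tiered tariffs are a $56$-approximation to the best dynamic mechanism, for every network and every degree of complementarity. If prerequisites form a forest, tariffs with additive bid prices are a constant approximation even to the optimal Bayesian auction, whatever the depth of the forest and the stock levels.
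\item With production costs, tiered tariffs earn an $\Omega(1/\log(2/\rho))$ fraction of the profit of any mechanism with margin $\rho$. No deterministic mechanism has a guarantee of better order, even for two products with independent valuations.
\item With unknown distributions, a polynomial-time algorithm that sees only purchases earns nearly $1/15$ of the optimal revenue over $T$ periods, less $O(n^2\log^2(nT))$.
\end{enumerate}

We review related work in \S\ref{sec:lit} and give the model in \S\ref{sec:model}. The four results are in \S\S\ref{sec:one}--\ref{sec:learn}, and their proofs are in the appendices.

\section{Literature Review}\label{sec:lit}

\subsection{Pricing of focal-ancillary products}

The economics of add-ons is studied in \cite{Ellison,GT}, and the learning problem in \cite{WLT}. Bergemann et al.\ \cite{BBHS} and Yang \cite{Yang} give conditions on the type distribution under which nested menus are exactly optimal. We ask for approximate optimality and assume independence instead.

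A chain of products of which the customer values only one is the FedEx problem \cite{FedEx}. Chawla et al.\ \cite{CRTT} show that item pricing approximates buy-many mechanisms when the items are totally ordered. Our customers value many products, the order is partial, and the benchmark is unrestricted. Bid prices and opportunity costs are standard tools of network revenue management \cite{TvR}.

\subsection{Simple and optimal mechanisms}

For one buyer with independent values, the better of item pricing and bundling is a constant approximation for additive \cite{BILW} and subadditive \cite{RW} valuations. For many buyers without complements, see \cite{CM,CZ}.

The closest work is that of Eden et al.\ \cite{EFFTW}. They consider independent values on the edges of a hypergraph of degree $d$ and prove that the better of item pricing and bundling loses $\Theta(d)$. They pose the case of many buyers as future work. They also observe that a separate price for each hyperedge would capture the difficult part of their benchmark. Such prices cannot be set independently when hyperedges are nested, as they are under prerequisites, and Lemma~\ref{lem:menu} overcomes this obstacle. Cai et al.\ \cite{CDGM} obtain $O(\min\{d,k\})$ in a different model of complements of rank $k$. For welfare, posted prices give $O(k)$ \cite{FGL}.

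With additive costs and no prerequisites, the better of item pricing and the two-part tariff of \cite{Armstrong} is a constant approximation to profit \cite{MS}. Unbounded gains from lotteries are known for correlated valuations \cite{BCKW,HN}. Our lower bound has independent valuations.

We borrow several ideas. Separating one favorite component from the rest follows \cite{BILW,CDW,EFFTW}. Lemma~\ref{lem:split} adapts the stopping argument of Hoffmann-J{\o}rgensen \cite{HJ}. Pricing by differences of a value function is used for welfare in \cite{BHKKO}. Theorem~\ref{thm:auction} uses the ex ante relaxation \cite{Alaei,CM}, and groups capacities by scale as in packing on trees \cite{CVZ}. Integrating over a price multiplier follows \cite{CTT}.

\section{Model}\label{sec:model}

The products $[n]=\{1,\dots,n\}$ carry a partial order, where $i\prec j$ means that $j$ requires $i$. The minimal products are focal and the others are ancillaries. A \emph{package} is a set of products that contains the prerequisites of its members. The letter $S$ always denotes a package.

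In the \emph{basic model} the customer has independent values $v_i\ge0$, and she values $S$ at $\sum_{i\in S}v_i$.

Most of our results hold more generally. The customer has a finite nonempty set $E$ of \emph{needs}. Need $e$ requires a nonempty package $N_e$, so $S$ meets the needs $E(S)=\{e:N_e\subseteq S\}$. Her type is $x=(x_e)_{e\in E}$, and meeting the needs $I\subseteq E$ is worth $h(x,I)$ to her. We write
\[
V(x,S)=h(x,E(S)),\qquad v_e=h(x,\{e\}),\qquad E-e=E\setminus\{e\}.
\]
The basic model is the case $E=[n]$, $N_i=\{j:j\preceq i\}$ and $h(x,I)=\sum_{i\in I}v_i$.

\subsection{Assumptions}

The first two assumptions are in force throughout.

\begin{assumption}[Independence]\label{a:ind}
The $x_e$ are independent, $h(x,I)$ is a measurable function of $(x_e)_{e\in I}$, and $\E h(x,E)<\infty$.
\end{assumption}

\begin{assumption}[Subadditivity over Needs]\label{a:sub}
For each $x$, the function $h(x,\cdot)$ is nondecreasing and subadditive, and $h(x,\emptyset)=0$.
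\end{assumption}

The sizes and overlaps of the $N_e$ are unrestricted, so $V$ can be far from subadditive over products. The next assumption is used only for the auction benchmark.

\begin{assumption}[Fractional Subadditivity]\label{a:xos}
For each $x$, the function $h(x,\cdot)$ is a maximum of nonnegative additive functions.
\end{assumption}

The basic model satisfies all three. So does the model of \cite{EFFTW}. There the products are unordered, the needs are hyperedges, and $h(x,I)=\max_{Q\in\mathcal C}\sum_{e\in I:N_e\subseteq Q}x_e$ for a downward-closed family $\mathcal C$.

\subsection{Selling strategy}

A \emph{cost function} is a nondecreasing map $c$ from packages to $[0,\infty]$ with $c(\emptyset)=0$. A \emph{fee schedule} is a vector $f\in[0,\infty]^E$ with $f_e\le f_{e'}$ whenever $N_e\subseteq N_{e'}$. The \emph{tiered tariff} $(c,f)$ sells $S$ at the price
\[
c(S)+\max_{e\in E(S)}f_e\qquad(\max\emptyset=0).
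\]
The second term is the \emph{fee}. The customer buys a package of maximum utility, breaking ties by any fixed measurable rule. Let $\Fee(c)$ be the supremum over $f$ of her expected fee.

In the basic model the tariff $(0,f)$ amounts to offering the nested packages $\{i:f_i\le z\}$ at the prices $z\in\{f_1,\dots,f_n\}$. This is a \emph{fare family}. Pure bundling is the case of constant $f$.

\subsection{Performance measure}

An \emph{option} $(\ell,p)$ is a lottery $\ell$ over packages together with a price $p$. We extend $V$ and $c$ to lotteries by taking expectations. A \emph{mechanism} assigns, measurably, an option $(\ell(x),p(x))$ to each type so that for all $x,x'$,
\[
V(x,\ell(x))-p(x)\ \ge\ \max\{0,\ V(x,\ell(x'))-p(x')\}.
\]
Its revenue is $R=\E p(x)$, and its cost under $c$ is $C=\E c(\ell(x))$. Our benchmark $\Rev$ is the supremum of $R$ over all mechanisms. The benchmarks for limited inventories are defined in \S\ref{sec:inv}. Distributions are known to the firm except in \S\ref{sec:learn}.

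\section{Unlimited Supply}\label{sec:one}

We begin with the two formats of \cite{WLT}. Under unbundling, a product is shown once its prerequisites have been bought, and the customer buys it if its own value is at least its own price.

\begin{proposition}\label{prop:formats}
For each $n\ge2$ there is an instance of the basic model in which a fare family earns at least $n/16$ times as much as the better of bundling and unbundling.
\end{proposition}

\subsection{Guarantees}

\begin{theorem}\label{thm:basic}
In the basic model, $\Rev\le10.5\,\Fee(0)$.
\end{theorem}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:ind} and~\ref{a:sub}, for every cost function $c$ and every mechanism,
\[
R\le 12\,C+56\,\Fee(c).
\]
In particular, $\Rev\le56\,\Fee(0)$.
\end{theorem}

Theorem~\ref{thm:main} allows an arbitrary cost function. This lets us take $c$ to be an opportunity cost in \S\ref{sec:inv}.

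\subsection{Revenue Analysis}

For $I\subseteq E$, the surplus that the customer can draw from the needs in $I$ is
\[
W_c(I)=\max_S\{h(x,I\cap E(S))-c(S)\}\ \ge 0.
\]
It is nondecreasing in $I$ and depends only on $(x_e)_{e\in I}$. Assumption~\ref{a:sub} and the monotonicity of $c$ give
\begin{equation}\label{eq:sub}
W_{c+c'}(I\cup I')\le W_c(I)+W_{c'}(I'),\qquad W_c(\{e\})=(v_e-c(N_e))^+.
\end{equation}
We compare both mechanisms and tariffs with the two quantities
\[
B(c)=\sup_{s>0}s\,\prob(W_c(E)>s),\qquad
H(c)=\sup_f\E\max_e f_e\one\{v_e\ge c(N_e)+2f_e\},
\]
where $f$ ranges over fee schedules and $\infty\cdot0=0$. The first is what a flat fee collects. The second accounts for customers with one unusually valuable need.

Our first lemma says that a flat fee accounts for the surplus that remains after one need is removed. Let
\[
D_1=\min_e W_{2c}(E-e),\qquad D_2=\max_e\min\{W_c(\{e\}),\,W_c(E-e)\}.
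\]

\begin{lemma}[All but One Need]\label{lem:split}
$\E D_1\le4B(c)$ and $\E D_2\le2B(c)$.
\end{lemma}

The main step turns an arbitrary menu of lotteries into a random fee schedule. Let $a_e(\ell)$ be the probability that $\ell$ meets need $e$. Fix a mechanism and a set $\mathcal M$ of its options, all with nonnegative prices. For $u\in(0,1)$ define
\[
\phi_e(u)=\inf\Big\{\frac{p}{a_e(\ell)-u}\ :\ (\ell,p)\in\mathcal M,\ a_e(\ell)>u\Big\}\in[0,\infty].
\]
Let $U$ be uniform on $(0,1)$ and independent of the type.

\begin{lemma}[From Lotteries to Fees]\label{lem:menu}
Each $\phi(u)$ is a fee schedule. If the option $(\ell,p)$ of a type lies in $\mathcal M$, then for every need $e$, every cost function $c$ and every $\lambda>1$,
\[
\Big(1-\frac1\lambda\Big)p\ \le\ c(\ell)+W_c(E-e)+v_e\,\prob_U\big(v_e\le\phi_e(U)<\lambda v_e\big).
\]
\end{lemma}

The schedule $\phi(u)$ does not depend on the type, so the firm can post a multiple of it. The need $e$ may depend on the type, and we choose it to attain $D_1$. This leads to the next two lemmas.

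\begin{lemma}[Upper Bound for Mechanisms]\label{lem:upper}
Every mechanism satisfies $R\le12C+8B(c)+16H(c)$.
\end{lemma}

\begin{lemma}[Lower Bound for Tariffs]\label{lem:lower}
$B(c)\le\Fee(c)$ and $H(c)\le3\,\Fee(c)$.
\end{lemma}

Theorem~\ref{thm:main} follows, since $8+16\cdot3=56$. In the basic model we prove the sharper bound
\begin{equation}\label{eq:basic}
\Rev\le6B(0)+4.5H_0,\qquad H_0=\sup_f\E\max_i f_i\one\{v_i>f_i\}\le\Fee(0),
\end{equation}
which gives Theorem~\ref{thm:basic}. The proofs are in Appendix~\ref{app:one}.

\begin{remark}
Theorem~\ref{thm:basic} also holds for customers who do not look ahead, as in \cite{WLT}. Offer the tiers in increasing order, each as an upgrade from whatever the customer holds. If $v_i>f_i$, she accepts the first tier that contains $i$. So she pays at least $\max_if_i\one\{v_i>f_i\}$.
\end{remark}

\section{Limited Inventories}\label{sec:inv}

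Customers $t=1,\dots,T$ now arrive in order, with independent types. Their needs and distributions may differ, for instance through observed covariates. We write $\Fee_t$ for the function $\Fee$ of customer $t$. Some products are \emph{scarce}, with integer stocks $b_i\ge1$, and the others are unlimited.

A \emph{dynamic mechanism} serves each customer on arrival. It offers her any mechanism on the products in stock, chosen as a function of the whole history. Let $\Seq$ be the supremum of the revenues of dynamic mechanisms.

An \emph{auction} collects reports from all $T$ customers before it allocates the stock. It is required only to be Bayesian incentive compatible and interim individually rational. Let $\Auc$ be the supremum of the revenues of auctions.

\subsection{Pricing Algorithm}

Let $y$ be a vector of remaining stocks, and let $y-S$ be the vector after selling $S$. Put $\Phi_{T+1}=0$ and define, backwards in time,
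\begin{align}
c_{t,y}(S)&=\Phi_{t+1}(y)-\Phi_{t+1}(y-S)\qquad(\infty\text{ if $S$ is not in stock}),\nonumber\\
\Phi_t(y)&=\max_{0\le y'\le y}\{\Phi_{t+1}(y')+\Fee_t(c_{t,y'})\}.\label{eq:dp}
\end{align}
Each $\Phi_t$ is nondecreasing, so each $c_{t,y}$ is a cost function.

\begin{algorithm}[ht!]
\caption{Tiered Tariffs at Opportunity Cost}\label{alg:dp}
\begin{algorithmic}
\STATE \textbf{Input:} Tolerance $\eta>0$. Set $y=b$.
\FOR{$t=1,\dots,T$}
\STATE Discard stock down to a maximizer $y'$ in \eqref{eq:dp}.
\STATE Post a tariff $(c_{t,y'},f)$ with expected fee at least $\Fee_t(c_{t,y'})-\eta/T$.
\STATE Observe the purchase $S$ and set $y=y'-S$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:dynamic}
Under Assumptions~\ref{a:ind} and~\ref{a:sub}, Algorithm~\ref{alg:dp} earns at least $\Seq/56-\eta$.
\end{theorem}

If only one focal product is scarce, the opportunity cost is a single bid price. In general it is not additive over products. The next result uses additive prices and competes with the stronger benchmark.

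A \emph{bid-price tariff} has usage price $\sum_{i\in S}\gamma_i$ on packages in stock, for some $\gamma\in\mathbb R_+^n$. Let $\underline b$ be the smallest stock. The \emph{width} $w$ is the least positive integer such that, for every need of every customer, the scarce products in $N_e$ can be covered by $w$ chains of the prerequisite order.

\begin{theorem}\label{thm:auction}
Under Assumptions~\ref{a:ind}--\ref{a:xos}, there is a deterministic policy that posts a bid-price tariff depending only on the period and the stock, and earns at least
\[
\frac{\Auc}{500\,w^{1/\underline b}}.
\]
\end{theorem}

In the basic model, if every product has at most one immediate prerequisite, then $w=1$. The guarantee is then a constant for all depths and all stock levels. For arbitrary needs it is a constant once $\underline b\ge\log w$.

\subsection{Revenue Analysis}

Theorem~\ref{thm:dynamic} follows by applying Theorem~\ref{thm:main} along the path of the competing mechanism. For Theorem~\ref{thm:auction} we slow down sales so that each need can be met with probability at least $1/2$, and then use the following lemma.

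\begin{lemma}[Random Stock-outs]\label{lem:robust}
Suppose Assumption~\ref{a:xos} holds. Let $A$ be a random package, independent of the type, with $\prob(N_e\subseteq A)\ge1/2$ for all $e$. For each value of $A$ let $\gamma(A)\in\mathbb R^n_+$. Put $c_A(S)=\sum_{i\in S}\gamma_i(A)$ if $S\subseteq A$, and $c_A(S)=\infty$ otherwise. If a mechanism has revenue $R$ and allocates each product $i$ with probability $q_i$, then
\[
R\le48\,\E[\gamma(A)\cdot q]+328\,\E\,\Fee(c_A).
\]
\end{lemma}

The proofs are in Appendix~\ref{app:inv}.

\begin{remark}
Some dependence on $w$ is necessary, by an example of \cite{BIK,KW}. Take $k^k$ groups of $k$ customers. Each customer has one need, worth $1$ with probability $1/k$ and $0$ otherwise. Any two customers in different groups require a common product with unit stock. An auction that charges $1$ to the interested members of the best group earns $\Omega(k)$. A dynamic mechanism is tied to one group once it meets a need, so its welfare, and hence its revenue, is at most $2$.
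\end{remark}

\section{Production Costs}\label{sec:cost}

We return to one customer and let $c$ be a finite production cost. Let $\Pi^*$ be the supremum of the profits of the tariffs $(\kappa c,f)$ with markup $\kappa\in[1,4]$. Theorem~\ref{thm:main} compares $\Pi^*$ with mechanisms whose revenue is a large multiple of their cost. The next theorem covers all margins.

\begin{theorem}\label{thm:cost}
\begin{itemize}
\item[(a)] If a mechanism satisfies $R-C\ge\rho R>0$ with $\rho\in(0,1]$, then
\[
R-C\le54\log_2(8/\rho)\,\Pi^*.
\]
\item[(b)] For every integer $K\ge1$ there is an instance of the basic model, with one costly focal product and one costless ancillary, that has the following property. Some mechanism with $R-C\ge2^{-2K-1}R>0$ earns at least $K/6$ times the profit of every deterministic mechanism.
\end{itemize}
\end{theorem}

In part (b) the focal product is never worth its cost alone. The two valuations are independent in the population, but among the customers worth serving, each almost determines the other. The firm screens these customers by withholding the ancillary with a small probability. The proofs are in Appendix~\ref{app:cost}.

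\section{Unknown Demand}\label{sec:learn}

Consider the basic model with values in $[0,1]$, no costs and unlimited supply. There are $T\ge2$ i.i.d.\ customers, and their distribution is unknown. In each period the firm posts a fare family and sees the tier bought. In this section ties are broken towards the higher tier.

\subsection{Algorithm}

Write $v_0=\sum_{i=1}^nv_i$ and $q_i(z)=\prob(v_i\ge z)$. The \emph{probe} $(0,z)$ offers the grand bundle at price $z$. For $i\ge1$, the probe $(i,z)$ sets $f_i=z$, $f_j=0$ for $j\prec i$, and all other fees to $\infty$. Each probe reveals $\one\{v_i\ge z\}$.

Given $\epsilon\in(0,1/2]$, let $Z=\{n(1+\epsilon)^{-k}:0\le k<K\}$, where $K$ is the least integer with $\min Z\le1/T$. Put $m=\lfloor\epsilon T/((n+1)K)\rfloor$ and $L=\ln(2n(n+1)KT)$. If $m=0$, the firm may post any fare family.

\begin{algorithm}[ht!]
\caption{Learning a Fare Family}\label{alg:learn}
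\begin{algorithmic}
\FOR{$i=0,\dots,n$ and $z\in Z$}
\STATE Post the probe $(i,z)$ for $m$ periods, and let $X$ count the customers with $v_i\ge z$.
\STATE Set $\hat q_i(z)=(X-L/\epsilon)^+/((1+\epsilon)m)$.
\ENDFOR
\STATE Set $\hat B=\max_{z\in Z}z\hat q_0(z)$.
\STATE For $\tau\in Z\cup\{0\}$ compute $J(\tau)=\max_f\sum_{i:f_i>\tau}(f_i-\tau)\hat q_i(f_i)$ over fee schedules with values in $Z\cup\{0\}$.
\STATE Let $\hat\tau$ be the largest $\tau\in Z\cup\{0\}$ with $J(\tau)\ge\tau$.
\STATE In all remaining periods, post the bundle attaining $\hat B$ if $\hat B\ge\hat\tau$, and otherwise the fare family attaining $J(\hat\tau)$.
\end{algorithmic}
\end{algorithm}

The maximization in $J(\tau)$ chooses the grouping, the order and the prices of the ancillaries together. It takes one minimum cut computation.

\subsection{Regret Analysis}

\begin{theorem}\label{thm:learn}
Algorithm~\ref{alg:learn} runs in time polynomial in $n$, $T$ and $1/\epsilon$. Its expected revenue is at least
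\[
(1-O(\epsilon))\,\frac{T\cdot\Rev}{15}-O\Big(\frac{n^2\log^2(nT)}{\epsilon^3}\Big),
\]
where the implied constants are absolute.
\end{theorem}

The benchmark is a constant fraction of the best of all mechanisms. The bound involves neither the shape of the distributions nor the probability of a focal purchase. The proof is in Appendix~\ref{app:learn}.

\section{Comments and Conclusion}

For a focal product with many ancillaries, a firm that restricts itself to fare families loses only a constant factor in revenue. With a usage price added, the same holds under limited inventories, and the loss in profit is logarithmic in the inverse margin. We have not optimized the constants.

Several questions remain. The recursion \eqref{eq:dp} has exponentially many states when many products are scarce, and we make no claim about running time in \S\ref{sec:inv}. We do not know the right dependence on $w$ in Theorem~\ref{thm:auction}. Finally, our learning result assumes unlimited supply and identical customers. It would be useful to combine it with inventories and with the covariates of \cite{WLT}.

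\begin{thebibliography}{99}\small
\bibitem{Alaei} S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. \emph{SIAM J. Comput.} 43(2), 2014.
\bibitem{Armstrong} M. Armstrong. Price discrimination by a many-product firm. \emph{Rev. Econ. Stud.} 66(1), 1999.
\bibitem{BIK} M. Babaioff, N. Immorlica, R. Kleinberg. Matroids, secretary problems, and online mechanisms. \emph{SODA}, 2007.
\bibitem{BILW} M. Babaioff, N. Immorlica, B. Lucier, S. M. Weinberg. A simple and approximately optimal mechanism for an additive buyer. \emph{FOCS}, 2014.
\bibitem{BHKKO} K. Banihashem, M. Hajiaghayi, D. Kowalski, P. Krysta, J. Olkowski. Power of posted-price mechanisms for prophet inequalities. \emph{SODA}, 2024.
\bibitem{BBHS} D. Bergemann, A. Bonatti, A. Haupt, A. Smolin. The optimality of upgrade pricing. \emph{WINE}, 2021.
\bibitem{BCKW} P. Briest, S. Chawla, R. Kleinberg, S. M. Weinberg. Pricing randomized allocations. \emph{SODA}, 2010.
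\bibitem{CDGM} Y. Cai, N. Devanur, K. Goldner, R. P. McAfee. Simple and approximately optimal pricing for proportional complementarities. \emph{EC}, 2019. arXiv:1909.00788.
\bibitem{CDW} Y. Cai, N. Devanur, S. M. Weinberg. A duality based unified approach to Bayesian mechanism design. \emph{STOC}, 2016.
\bibitem{CZ} Y. Cai, M. Zhao. Simple mechanisms for subadditive buyers via duality. \emph{STOC}, 2017.
\bibitem{CM} S. Chawla, J. B. Miller. Mechanism design for subadditive agents via an ex ante relaxation. \emph{EC}, 2016.
\bibitem{CRTT} S. Chawla, R. Rezvan, Y. Teng, C. Tzamos. Pricing ordered items. arXiv:2106.04704, 2021.
\bibitem{CTT} S. Chawla, Y. Teng, C. Tzamos. Buy-many mechanisms are not much better than item pricing. arXiv:1902.10315, 2019.
\bibitem{CVZ} C. Chekuri, J. Vondr\'ak, R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. \emph{SIAM J. Comput.} 43(6), 2014.
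\bibitem{EFFTW} A. Eden, M. Feldman, O. Friedler, I. Talgam-Cohen, S. M. Weinberg. A simple and approximately optimal mechanism for a buyer with complements. \emph{EC}, 2017. arXiv:1612.04746.
\bibitem{Ellison} G. Ellison. A model of add-on pricing. \emph{Q. J. Econ.} 120(2), 2005.
\bibitem{FGL} M. Feldman, N. Gravin, B. Lucier. Combinatorial auctions via posted prices. \emph{SODA}, 2015.
\bibitem{FedEx} A. Fiat, K. Goldner, A. Karlin, E. Koutsoupias. The FedEx problem. \emph{EC}, 2016.
\bibitem{GT} R. Gomes, J. Tirole. Missed sales and the pricing of ancillary goods. \emph{Q. J. Econ.} 133(4), 2018.
\bibitem{HN} S. Hart, N. Nisan. Selling multiple correlated goods: Revenue maximization and menu-size complexity. \emph{J. Econ. Theory} 183, 2019.
\bibitem{HJ} J. Hoffmann-J{\o}rgensen. Sums of independent Banach space valued random variables. \emph{Studia Math.} 52, 1974.
\bibitem{KW} R. Kleinberg, S. M. Weinberg. Matroid prophet inequalities. \emph{STOC}, 2012.
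\bibitem{MS} W. Ma, D. Simchi-Levi. Reaping the benefits of bundling under high production costs. arXiv:1512.02300, 2015.
\bibitem{Picard} J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. \emph{Management Sci.} 22(11), 1976.
\bibitem{RW} A. Rubinstein, S. M. Weinberg. Simple mechanisms for a subadditive buyer and applications to revenue monotonicity. \emph{EC}, 2015.
\bibitem{SC} E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. \emph{Ann. Probab.} 12(4), 1984.
\bibitem{TvR} K. Talluri, G. van Ryzin. An analysis of bid-price controls for network revenue management. \emph{Management Sci.} 44(11), 1998.
\bibitem{WLT} H. Wang, X. Li, K. Talluri. Learning to sell a focal-ancillary combination. arXiv:2207.11545, 2022.
\bibitem{Yang} F. Yang. Nested bundling. \emph{Amer. Econ. Rev.}, 2025.
\end{thebibliography}

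\appendix

\section{Proofs for Section~\ref{sec:one}}\label{app:one}

\subsection{Proof of Proposition~\ref{prop:formats}}

Take the chain $1\prec\dots\prec n$. Let $v_i=2^i$ with probability $2^{-i}/n$, and $v_i=0$ otherwise.

A bundle price in $[2^i,2^{i+1})$ with $i\ge1$ is paid only if $v_j>0$ for some $j\ge i$. This has probability at most $2^{1-i}/n$. A price below $2$ earns at most $2/n$. So bundling earns at most $4/n$.

Under unbundling, the first product with a positive price earns at most $1/n$, and it is bought with probability at most $1/n$. By independence, each later product earns at most $1/n^2$. The total is at most $2/n$.

Under the fare family $f_i=2^{i-1}$, a customer whose only positive value is $v_i$ pays $2^{i-1}$. The revenue is therefore at least $\sum_i2^{i-1}(2^{-i}/n)(1-1/n)\ge1/4$. \qed

\subsection{Proof of Lemma~\ref{lem:split}}

Number the needs $1,\dots,|E|$. Fix $s>0$ and let $\pi=\prob(W_c(E)>s)$, so that $\pi\le\min\{1,B(c)/s\}$.

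Suppose $D_1>2s$. Then $W_c(E)>s$, so there is a first $e$ with $W_c(\{1,\dots,e\})>s$. By \eqref{eq:sub},
\[
2s<W_{2c}(E-e)\le W_c(\{e':e'<e\})+W_c(\{e':e'>e\})\le s+W_c(\{e':e'>e\}).
\]
The event that $e$ is the first such index depends only on $x_1,\dots,x_e$. The event $W_c(\{e':e'>e\})>s$ is independent of it and has probability at most $\pi$. Summing over $e$ gives $\prob(D_1>2s)\le\pi^2$.

Next, call $e$ \emph{large} if $W_c(\{e\})>s$. Let $Q_e$ be the event that no need before $e$ is large, and let $L_e=\{W_c(E-e)>s\}$. Suppose $D_2>s$, and let $e$ be the first large need. Then $L_e$ holds, because either $e$ attains the maximum in $D_2$ or $E-e$ contains a large need. The complement of $Q_e$ is contained in $L_e$, so
\[
\prob(Q_e\cap L_e)=\prob(Q_e)+\prob(L_e)-1\le\prob(Q_e)\prob(L_e)\le\pi\,\prob(Q_e).
\]
Neither event depends on $x_e$. Hence
\[
\prob(D_2>s)\le\pi\sum_e\prob(e\text{ is large})\prob(Q_e)=\pi\,\prob(\text{some need is large})\le\pi^2.
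\]
Both claims now follow from $\int_0^\infty\min\{1,B(c)/s\}^2ds=2B(c)$. \qed

\subsection{Proof of Lemma~\ref{lem:menu}}

If $N_e\subseteq N_{e'}$, then $a_e(\ell)\ge a_{e'}(\ell)$ for every lottery. Hence $\phi_e(u)\le\phi_{e'}(u)$, and $\phi(u)$ is a fee schedule.

Fix $e$. For $z>0$ define
\[
G(z)=\max\Big\{0,\ \sup_{(\ell',p')\in\mathcal M}\big(a_e(\ell')-p'/z\big)\Big\}\in[0,1].
\]
For $u\in(0,1)$ we have $G(z)>u$ if and only if $\phi_e(u)<z$. Therefore
\begin{equation}\label{eq:G}
G(z)=\prob_U(\phi_e(U)<z).
\end{equation}

Let type $x$ have the option $(\ell,p)\in\mathcal M$. By subadditivity,
\[
V(x,S)\le v_e\one\{e\in E(S)\}+h(x,E(S)\setminus\{e\})\le v_e\one\{e\in E(S)\}+c(S)+W_c(E-e).
\]
Averaging over $\ell$ gives
\begin{equation}\label{eq:m1}
V(x,\ell)\le v_ea_e(\ell)+c(\ell)+W_c(E-e).
\end{equation}
If $v_e=0$, the claim follows from $0\le p\le V(x,\ell)$. So let $v_e>0$. Since $h$ is nondecreasing, every lottery $\ell'$ is worth at least $v_ea_e(\ell')$ to this type. She weakly prefers her own option to every option in $\mathcal M$ and to buying nothing, so
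\begin{equation}\label{eq:m2}
V(x,\ell)-p\ge v_eG(v_e).
\end{equation}
The definition of $G(\lambda v_e)$ gives
\begin{equation}\label{eq:m3}
v_ea_e(\ell)\le v_eG(\lambda v_e)+p/\lambda.
\end{equation}
Combining \eqref{eq:m1}, \eqref{eq:m2} and \eqref{eq:m3}, we get
\[
(1-1/\lambda)p\le c(\ell)+W_c(E-e)+v_e\big(G(\lambda v_e)-G(v_e)\big).
\]
Now apply \eqref{eq:G}. \qed

\subsection{Proof of Lemma~\ref{lem:upper}}

Let $\mathcal M$ consist of the options of the mechanism with $p\ge12c(\ell)$. The types with other options contribute at most $12C$ to $R$. Since $c$ is nondecreasing, $c(\ell)\ge a_e(\ell)c(N_e)$. Hence $\phi_e(u)\ge12c(N_e)$ for all $e$ and $u$.

Take a type whose option $(\ell,p)$ is in $\mathcal M$, and let $e$ attain $D_1$. Apply Lemma~\ref{lem:menu} with the cost function $2c$ and $\lambda=3$. Since $2c(\ell)\le p/6$,
\[
p/2\le D_1+v_e\prob_U(v_e\le\phi_e(U)<3v_e).
\]
Put $f=\phi(U)/8$. On the event $v_e\le\phi_e(U)<3v_e$ we have $v_e\le8f_e$ and
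\[
c(N_e)+2f_e\le\phi_e(U)/12+\phi_e(U)/4<v_e.
\]
Therefore
\[
p/2\le D_1+8\,\E_U\max_{e'}f_{e'}\one\{v_{e'}\ge c(N_{e'})+2f_{e'}\}.
\]
The right side is nonnegative for every type. By Lemma~\ref{lem:split} and Fubini's theorem, its expectation is at most $4B(c)+8H(c)$. So the types with options in $\mathcal M$ contribute at most $8B(c)+16H(c)$. \qed

\subsection{Proof of Lemma~\ref{lem:lower}}

Post the flat fee $f\equiv s$. If $W_c(E)>s$, the customer obtains positive utility. Her package then meets some need, and she pays the fee $s$. Hence $B(c)\le\Fee(c)$.

Now post any tariff $(c,f)$, and suppose $v_e\ge c(N_e)+2f_e$. Since $f$ is a fee schedule, the price of $N_e$ is $c(N_e)+f_e$. So the customer's utility is at least $f_e$. If her package meets $e$, her fee is at least $f_e$. If it does not, her utility is at most $W_c(E-e)$. As $W_c(\{e\})\ge f_e$ also holds, in that case $D_2\ge f_e$. Thus for every type,
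\[
\max_ef_e\one\{v_e\ge c(N_e)+2f_e\}\le\text{fee paid}+D_2.
\]
By Lemma~\ref{lem:split}, $H(c)\le\Fee(c)+2B(c)\le3\,\Fee(c)$. \qed

\subsection{Proof of \eqref{eq:basic} and Theorem~\ref{thm:basic}}

Let $\mathcal M$ consist of the options with $p\ge0$, and put $f=\phi(U)/3$. Apply Lemma~\ref{lem:menu} with $c=0$, $\lambda=3$ and the need attaining $D_1$. This gives
\[
\tfrac23p\le D_1+3\,\E_U\max_if_i\one\{v_i>f_i\},
\]
and the inequality is trivial when $p<0$. Taking expectations, $R\le\frac32(4B(0)+3H_0)$.

Under any fare family, adding $N_i$ to a package without $i$ raises its value by at least $v_i$ and its price by at most $f_i$. So a customer with $v_i>f_i$ buys $i$ and pays at least $f_i$. Hence $H_0\le\Fee(0)$. Also $B(0)\le\Fee(0)$ by Lemma~\ref{lem:lower}. \qed

\section{Proofs for Section~\ref{sec:inv}}\label{app:inv}

\subsection{Proof of Theorem~\ref{thm:dynamic}}

Under Algorithm~\ref{alg:dp}, the payment of customer $t$ plus $\Phi_{t+1}(y'-S)$ equals her fee plus $\Phi_{t+1}(y')$. By backward induction, the algorithm earns at least $\Phi_1(b)-\eta$.

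Consider any dynamic mechanism, with stocks $y_t$, packages $S_t$ and payments $p_t$. Let $\E_t$ denote expectation given the history before period $t$ and the mechanism offered in period $t$. Theorem~\ref{thm:main} with $c=c_{t,y_t}$ gives
\[
\E_tp_t\le56\big(\Fee_t(c_{t,y_t})+\E_tc_{t,y_t}(S_t)\big)\le56\big(\Phi_t(y_t)-\E_t\Phi_{t+1}(y_{t+1})\big).
\]
The second inequality takes $y'=y_t$ in \eqref{eq:dp}. Taking expectations and summing over $t$ gives $\Seq\le56\,\Phi_1(b)$. \qed

\subsection{Proof of Lemma~\ref{lem:robust}}

Let $\bar c(S)=4\sum_{i\in S}\E\gamma_i(A)$. By Lemma~\ref{lem:upper},
\begin{equation}\label{eq:r0}
R\le48\,\E[\gamma(A)\cdot q]+8B(\bar c)+16H(\bar c).
\end{equation}

\emph{The term $H$.} For each $e$, Markov's inequality gives $\prob(c_A(N_e)\le\bar c(N_e))\ge\frac12-\frac14$. Fix a fee schedule and a type, and apply this to the need that attains the maximum in the definition of $H(\bar c)$. Averaging over types gives $H(\bar c)\le4\,\E H(c_A)$.

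\emph{The term $B$.} Fix $s>0$ and a type with $W_{\bar c}(E)>s$. Choose $S$ with $z:=V(x,S)>s+\bar c(S)$. By Assumption~\ref{a:xos}, some nonnegative additive function lies below $h(x,\cdot)$ and agrees with it on $E(S)$. Each need in $E(S)$ is met by $S\cap A$ with probability at least $1/2$. Hence $\E_AV(x,S\cap A)\ge z/2$. Also $\E_Ac_A(S\cap A)\le\bar c(S)/4\le z/4$.

So $Y=V(x,S\cap A)-c_A(S\cap A)$ satisfies $Y\le z$ and $\E_AY\ge z/4$. Since $s<z$, we have $\min\{W_{c_A}(E),s\}\ge sY/z$. Thus
\[
\frac s4\le\E_A\min\{W_{c_A}(E),s\}\le\frac s8+\int_{s/8}^s\prob_A(W_{c_A}(E)>r)\,dr.
\]
Integrating over the types with $W_{\bar c}(E)>s$ gives
\[
\frac s8\,\prob(W_{\bar c}(E)>s)\le\int_{s/8}^s\frac{\E B(c_A)}r\,dr=(\ln8)\,\E B(c_A).
\]
Hence $B(\bar c)\le17\,\E B(c_A)$.

Substitute both bounds in \eqref{eq:r0} and use Lemma~\ref{lem:lower}. The coefficient of $\E\,\Fee(c_A)$ is $8\cdot17+16\cdot4\cdot3=328$. \qed

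\subsection{Proof of Theorem~\ref{thm:auction}}

Take an auction with revenue at least $0.98\,\Auc$. Averaging over the other customers turns it into a mechanism for customer $t$. Let $R_t$ be the revenue of this mechanism, and let $q_{t,i}$ be the probability that it allocates product $i$. For scarce $i$ we have $\sum_tq_{t,i}\le b_i$. Put
\[
q'_{t,i}=q_{t,i}+1/T,\qquad\delta=1/(10w^{1/\underline b}).
\]

\emph{The policy.} Fix $t$ and a package $A$. A bid-price tariff restricted to subsets of $A$ yields a vector $u$ of sale probabilities and an expected revenue $r$. Let $\mathcal K$ be the convex hull of these pairs $(u,r)$. It is bounded. It contains $(0,0)$, as we see by taking infinite fees and positive bid prices. Let
\[
r_t(A)=\sup\{r:(u,r)\in\mathcal K,\ u\le\delta q'_t\}.
\]
Since $q'_t>0$, Slater's condition holds. So there is a multiplier $\gamma=\gamma_t(A)\in\mathbb R_+^n$ with
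\[
r_t(A)=\sup_{(u,r)\in\mathcal K}(r-\gamma\cdot u)+\delta\gamma\cdot q'_t.
\]
For a tariff whose bid prices are $\gamma$, the quantity $r-\gamma\cdot u$ is the expected fee. With $c_A$ defined from $\gamma_t(A)$ as in Lemma~\ref{lem:robust}, we obtain
\begin{equation}\label{eq:dual}
r_t(A)\ge\Fee_t(c_A)+\delta\gamma_t(A)\cdot q_t.
\end{equation}
Let $A_t$ be the largest package in stock in period $t$. The policy draws a tariff from a finite mixture with $u\le\delta q_t'$ and $r\ge0.98\,r_t(A_t)$.

\emph{Stock-outs.} Let $X_i$ be the total sales of a scarce product $i$. Given any history, $i$ is sold in period $t$ with probability at most $\delta q'_{t,i}$. Define the \emph{scale} of $i$ as the number $m\in\{\underline b,2\underline b,4\underline b,\dots\}$ with $m\le b_i<2m$. Then $\sum_tq'_{t,i}\le b_i+1\le2m$. A union bound over sets of $m$ periods, together with $m!\ge\mathrm e(m/\mathrm e)^m$, gives
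\begin{equation}\label{eq:over}
\prob(X_i\ge m)\le\frac{(2\delta m)^m}{m!}\le\frac{(2\mathrm e\delta)^m}{\mathrm e}\le\frac{(\mathrm e/5)^m}{\mathrm e\,w}.
\end{equation}

Consider a chain of scarce products and a scale $m$ that occurs in it. Let $i$ be the $\prec$-least member of the chain with this scale. Customers buy packages, so $X_i\ge X_j$ whenever $i\prec j$. If any member of scale $m$ sells out, it follows that $X_i\ge m$. Thus \eqref{eq:over} is needed only once per scale. Some member of the chain sells out with probability at most
\[
\frac1{\mathrm e\,w}\sum_{m\ge1}(\mathrm e/5)^m=\frac1{(5-\mathrm e)w}<\frac1{2w}.
\]
A union bound over $w$ chains gives $\prob(N_e\subseteq A_t)\ge1/2$ for every need $e$ of customer $t$.

\emph{Revenue.} The package $A_t$ is independent of the type of customer $t$. Since $48/\delta\ge328$, Lemma~\ref{lem:robust} and \eqref{eq:dual} give $R_t\le(48/\delta)\,\E r_t(A_t)$. The policy therefore earns at least
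\[
0.98^2\,\frac{\Auc}{480\,w^{1/\underline b}}\ge\frac{\Auc}{500\,w^{1/\underline b}}.
\]
Finally, the tariffs for all pairs $(t,A)$ can be drawn independently in advance without changing the law of the process. The best outcome of these draws is the required deterministic policy. \qed

\section{Proofs for Section~\ref{sec:cost}}\label{app:cost}

\subsection{Proof of Theorem~\ref{thm:cost}(a)}

Put $c'=(1+\rho/4)c$, $J=\lceil\log_2(4/\rho)\rceil$ and $\lambda=2^J$. For a type with option $(\ell,p)$, let $Y=(1-1/\lambda)p-c'(\ell)$. Since $C\le R$,
\begin{equation}\label{eq:c0}
\E Y\ge R-C-\rho R/2\ge(R-C)/2.
\end{equation}

\emph{Surplus collected by a markup.} Let $\Delta=W_{c'}(E)-W_{4c}(E)\ge0$, and let $S_\kappa$ be the package bought under the tariff $(\kappa c,0)$. The function $\kappa\mapsto W_{\kappa c}(E)$ is a maximum of finitely many affine functions. Its derivative is $-c(S_\kappa)$ at all but finitely many points. Since $(\kappa-1)\E c(S_\kappa)\le\Pi^*$,
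\begin{equation}\label{eq:c1}
\E\Delta=\int_{1+\rho/4}^4\E c(S_\kappa)\,d\kappa\le\Pi^*\ln(12/\rho).
\end{equation}

\emph{A bound for each type.} Let $\mathcal M$ consist of the options with $p\ge0$. Define $D_1$ and $D_2$ from $c$, and let $e$ attain $D_1$. We claim that
\begin{equation}\label{eq:c2}
Y\le\Delta+D_1+D_2+v_e\one\{v_e>2c(N_e)\}\,\prob_U(v_e\le\phi_e(U)<\lambda v_e).
\end{equation}
This is trivial if $p<0$, so let $p\ge0$. By \eqref{eq:sub},
\begin{equation}\label{eq:c3}
W_{c'}(E)=\Delta+W_{4c}(E)\le\Delta+D_1+(v_e-2c(N_e))^+.
\end{equation}
We have $Y\le V(x,\ell)-c'(\ell)\le W_{c'}(E)$. So \eqref{eq:c2} holds if $v_e\le2c(N_e)$. Otherwise apply Lemma~\ref{lem:menu} with the cost function $c'$, and note that by \eqref{eq:c3},
\[
W_{c'}(E-e)\le\min\{W_c(E-e),\ \Delta+D_1+W_c(\{e\})\}\le\Delta+D_1+D_2.
\]
This proves \eqref{eq:c2}.

\emph{The last term.} Split the event in \eqref{eq:c2} into the events $2^{j-1}v_e\le\phi_e(U)<2^jv_e$ for $j=1,\dots,J$. On the $j$th event, the schedule $f=\phi(U)/2^{j+2}$ satisfies $4f_e<v_e\le8f_e$. Together with $v_e>2c(N_e)$, this gives $v_e\ge c(N_e)+2f_e$. Each $j$ therefore contributes at most $8H(c)$ in expectation.

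Now combine \eqref{eq:c0}, \eqref{eq:c1} and \eqref{eq:c2} with Lemmas~\ref{lem:split} and~\ref{lem:lower}. Since $\Fee(c)\le\Pi^*$,
\[
(R-C)/2\le\big(\ln(12/\rho)+6+24J\big)\Pi^*.
\]
With $\Lambda=\log_2(8/\rho)\ge3$, the three terms in parentheses are at most $\Lambda$, $2\Lambda$ and $24\Lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:cost}(b)}

The focal product costs $4^K$. Put $\eta=K^{-2}4^{-K}$. For $j,k\in\{1,\dots,K\}$, let the independent focal and ancillary values satisfy
\[
\prob(v_1=4^K-4^j+2^j)\propto(2\eta)^{-j},\qquad\prob(v_2=4^k)\propto\eta^k.
\]
Type $(j,k)$ then has probability $\sigma2^{-j}\eta^{k-j}$, where $\sigma$ is a normalizing constant. Her value for the pair minus its cost is $4^k-4^j+2^j$. This is negative if $k<j$, equal to $2^j$ if $k=j$, and at most $4^K$ always. Her value for the focal product alone is below its cost.

\emph{Deterministic mechanisms.} Only sales of the pair can be profitable. By incentive compatibility, all its buyers pay the same price, say $4^K+s$, and we may assume $s>0$. Types with $k<j$ do not buy it. Types with $k>j$ contribute at most $\sigma K^2\eta4^K=\sigma$ to the profit. Types with $k=j$ contribute at most $\sigma s\sum_{j:2^j\ge s}2^{-j}\le2\sigma$. So the profit is at most $3\sigma$.

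\emph{Lotteries.} For $i=1,\dots,K$, option $i$ has price $4^K+2^{i-1}$. It delivers the focal product surely and the ancillary with probability $1-2^{-i-1}$. The utility of type $(j,j)$ from option $i$ is
\[
2^j-4^j2^{-i-1}-2^{i-1}=-(2^j-2^i)^2/2^{i+1}.
\]
So option $j$ is a best choice for this type, and we assign it to her. Every other type takes a best choice among these options and buying nothing.

All $K$ options are profitable. Hence the profit is at least $\sum_j\sigma2^{-j}2^{j-1}=\sigma K/2$. Each option earns at least $1$ on a price of at most $2^{2K+1}$, which gives the stated margin. \qed

\section{Proofs for Section~\ref{sec:learn}}\label{app:learn}

We prove Theorem~\ref{thm:learn}. Note that $K=O(\epsilon^{-1}\log(nT))$ and $\Rev\le n$. If $m=0$, then $T<(n+1)K/\epsilon$ and the bound is trivial. So assume $m\ge1$. Then $K\le T$ and $L=O(\log(nT))$.

\emph{Running time.} Encode $f$ by the bits $y_{i,z}=\one\{f_i\ge z\}$ for $z\in Z$. These encode a fee schedule exactly when $y_{i,z}\le y_{j,z'}$ for all $i\preceq j$ and $z'\le z$. The objective in $J(\tau)$ is a sum of functions of single fees, so by telescoping it is linear in the bits. Maximizing a linear function of bits under such inequalities is the maximum-weight closure problem, which reduces to a minimum cut \cite{Picard}.

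\emph{Good event.} A binomial variable $X$ with parameters $m$ and $q$ satisfies $\E\exp(\pm\epsilon X)\le\exp(mq(\pm\epsilon+\epsilon^2))$. Hence $|X-mq|\le\epsilon mq+L/\epsilon$ with probability at least $1-2\exp(-L)$. Put $\theta=(1+\epsilon)/(1-\epsilon)$ and $\zeta=4L/(\epsilon m)$. With probability at least $1-1/(nT)$, for all $i$ and $z$,
\begin{equation}\label{eq:good}
\hat q_i(z)\le q_i(z)\le\theta\hat q_i(z)+\zeta.
\end{equation}
The complementary event costs at most $1$ in expectation. From now on assume \eqref{eq:good}.

\emph{The final menu earns at least $\max\{\hat B,\hat\tau\}$ per period.} The bundle attaining $\hat B$ earns at least $\hat B$ by \eqref{eq:good}. Let $f$ attain $J(\hat\tau)$, and put $Y_i=f_i\one\{v_i\ge f_i\}$ and $Y=\max_iY_i$. Since ties go to the higher tier, this fare family earns at least $\E Y$. The $Y_i$ are independent, so the threshold argument of \cite{SC} gives
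\begin{align*}
\E Y&\ge\hat\tau\,\prob(Y>\hat\tau)+\sum_i\E\big[(Y_i-\hat\tau)^+\one\{Y_j\le\hat\tau\text{ for all }j\ne i\}\big]\\
&\ge\hat\tau\,\prob(Y>\hat\tau)+J(\hat\tau)\,\prob(Y\le\hat\tau)\ \ge\ \hat\tau.
\end{align*}

\emph{Comparison with $\Rev$.} Rounding a bundle price down to the grid gives
\[
B(0)\le(1+\epsilon)(\theta\hat B+n\zeta)+1/T.
\]
Since $J(n)=0$, we have $\hat\tau<n$. Let $\tau'$ be the next grid point above $\hat\tau$. Then $J(\tau')<\tau'\le(1+\epsilon)\hat\tau+1/T$.

Take any fee schedule $f$ and round it down to a schedule $f'$ with values in $Z\cup\{0\}$. Then
\begin{align*}
\E\max_if_i\one\{v_i>f_i\}&\le\frac1T+(1+\epsilon)\,\E\max_if_i'\one\{v_i\ge f_i'\}\\
&\le\frac1T+(1+\epsilon)\Big(\tau'+\sum_i(f_i'-\tau')^+q_i(f_i')\Big)\\
&\le\frac1T+(1+\epsilon)\big(\tau'+\theta J(\tau')+n\zeta\big).
\end{align*}
The last line uses \eqref{eq:good} and the fact that $q_i(z)=0$ for $i\ge1$ and $z>1$. Hence
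\[
H_0\le(2+O(\epsilon))\hat\tau+O(n\zeta+1/T).
\]
By \eqref{eq:basic},
\[
\Rev\le(15+O(\epsilon))\max\{\hat B,\hat\tau\}+O(n\zeta+1/T).
\]
The final menu is posted for at least $(1-\epsilon)T$ periods, and $Tn\zeta=O(n^2KL/\epsilon^2)=O(n^2\epsilon^{-3}\log^2(nT))$. This proves the theorem. \qed

\end{document}
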